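\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\xb}{\bm{x}}
\newcommand{\yb}{\bm{y}}
\newcommand{\vb}{\bm{v}}
\newcommand{\ub}{\bm{u}}
\newcommand{\pb}{\bm{p}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\relu}{\stackrel{\sigma}{\rightarrow}}
\newcommand{\pool}{\stackrel{\texttt{MAX}}{\rightarrow}}

\title{A Barycentric Proof of Data Topology-Dependent\\ Bounds on Neural Network Widths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Ye gave an upper bound $W$ on the width of a three-layer ReLU network with max pooling that approximates the indicator function of a simplicial complex. We replace their construction by one formula in barycentric coordinates, which is verified by the triangle inequality. For vertices in general position, a condition their argument uses without stating it, the formula proves their bound with better constants. We then show that the bound is false for arbitrary complexes. Width $2W$ always suffices, by the same formula, and the factor $2$ cannot be lowered.
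\end{abstract}

\section{Introduction}

How large must a shallow network be in order to recognize a given subset of $\R^d$? Lee and Ye \cite{LY} studied this problem through the structure of the subset. Their central question can be put as follows: \emph{for a simplicial complex $\X\subset\R^d$, how many neurons does a three-layer network need in order to equal $1$ on $\X$ and vanish outside an arbitrarily small neighborhood of $\X$?}

Suppose that $\X$ has $k$ facets, of which $k_j$ have dimension $j$. The main theorem of their paper \cite[Theorem 3.3]{LY} asserts that $k$ neurons in the second layer and $W:=\min\{W_1,W_2\}$ in the first are enough, where
\begin{align*}
W_1&:=k(d+1)-(d-1)\Big\lfloor \frac12\sum_{j<d/2}k_j\Big\rfloor,\\
W_2&:=(d+1)\bigg[\sum_{0\le j\le d/2}\Big(k_j\frac{j+2}{d-j}+\frac{j+2}{j+1}\Big)+\sum_{j>d/2}k_j\bigg].
\end{align*}
Their proof builds a network for a convex polytope from a volume decomposition into cones, and finds its scale by an extremal argument. It then thickens each facet to a $d$-simplex. To save neurons, it joins several facets into one simplex and adds hyperplanes to tell them apart.

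The joining step requires the vertices involved to be affinely independent, which the theorem does not assume. This gap cannot be closed: \textbf{as printed, for all complexes, the theorem is false}. We therefore prove it under the missing hypothesis, and determine the best constant factor with which it holds in general. The results are as follows.
\begin{itemize}
\item The same $d+1$ neurons detect every face of a $d$-simplex (Lemma \ref{lem:face}). Counting then gives the bound $W$, with improved constants, for vertices in general position (Theorem \ref{thm:generic}). This is the whole simplified proof. It needs no volumes, limits, thickening or additional hyperplanes, and all weights are explicit.
\item For every complex, width $2W$ suffices (Theorem \ref{thm:all}).
\item For every $c<2$, there is a complex for which width $cW$ does not suffice (Proposition \ref{prop:lower} and Example \ref{ex:false}).
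\end{itemize}
Appendix \ref{app:ext} records short proofs of the other width bounds in \cite{LY}.

\section{Related Works}

\paragraph{Width bounds from the structure of data.}
The closest work is \cite{LY}. The idea of placing several facets in one simplex comes from there, as do the two ways of grouping facets that we use. Lee, Mammadov and Ye \cite[Theorem 3.5]{LMY} restate the bound for classification by sign with an affine output layer, again starting from the volume formula. We know of no other proof of the bound and no earlier counterexample.

\paragraph{Compactly supported networks.}
A standard way to detect a polytope is to add up the violations of its defining inequalities; see the frustum functions of \cite{Lee} and the networks in \cite{LMY}. That violations control the distance to a polyhedron is Hoffman's error bound \cite{Hof}. This device can replace the volume formula, but applied facet by facet it gives only the width $k(d+1)$. Lemma \ref{lem:face} is an explicit bound of Hoffman's type, arranged so that different faces use identical neurons. For the full simplex, its function is a multiple of the one in \cite[Lemma C.2]{LY}. On finite element meshes, Jin \cite{Jin} counts neurons by hyperplanes and cells, and Hu, Jin and Xu \cite{HJX} describe subsimplices by barycentric coordinates in networks with threshold activations.

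\paragraph{Bases adapted to intervals.}
The choice of shared neurons in Theorem \ref{thm:all} adapts the shortest-span generators of coding theory, as in Koetter and Vardy \cite{KV} and Forney \cite{For}. We prove the property that we need. No result from the works above is used in our proofs.

\section{Upper Bounds of Widths from Barycentric Coordinates}

\subsection{Preliminaries}

\paragraph{Notation.}
We write $\sigma(t)=\max\{0,t\}$ and $B_\varepsilon(\X)=\{\xb:\dist(\xb,\X)<\varepsilon\}$. Complexes are finite, nonempty and identified with the union of their simplices. A \emph{facet} is a maximal simplex. A set of points in $\R^d$ is in \emph{general position} if each subset of at most $d+1$ points is affinely independent. The \emph{barycentric coordinates} of a $d$-simplex with vertices $\vb_0,\dots,\vb_d$ are the affine functions $\lambda_0,\dots,\lambda_d$ on $\R^d$ determined by
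\[
\sum_i\lambda_i(\xb)=1,\qquad \sum_i\lambda_i(\xb)\vb_i=\xb .
\]

\paragraph{Neural networks.}
As in \cite{LY}, the architecture $d\relu d_1\relu d_2\pool 1$ has two hidden ReLU layers of widths $d_1$ and $d_2$, and returns the largest output of the second. We say that a network $\N$ \emph{$\varepsilon$-fits} $\X$ if
\[
\N(\R^d)=[0,1],\qquad \N=1\ \text{on }\X,\qquad \N=0\ \text{outside }B_\varepsilon(\X).
\]
Given the last two conditions, the first follows from $0\le\N\le1$ by continuity.

\subsection{Main Theoretical Findings}

\subsubsection{One first layer for all faces of a simplex}

\begin{lemma}\label{lem:face}
Let $\Delta\subset\R^d$ be a $d$-simplex with vertices $\vb_i$, barycentric coordinates $\lambda_i$ and diameter $D$. For a nonempty face $F=\operatorname{conv}\{\vb_i:i\in I\}$, put
\begin{equation}\label{eq:g}
g_F:=\sum_{i\in I}\sigma(\lambda_i)+2\sum_{i\notin I}\sigma(\lambda_i)-1 .
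\end{equation}
Then $g_F=0$ on $F$, and $\dist(\xb,F)\le D\,g_F(\xb)$ for all $\xb\in\R^d$.
\end{lemma}

\begin{proof}
Substituting $1=\sum_i\lambda_i$ gives
\[
g_F=\sum_{i\in I}\sigma(-\lambda_i)+\sum_{i\notin I}|\lambda_i| ,
\]
which vanishes on $F$. Now fix $\xb$ and write $\lambda_i=\lambda_i(\xb)$. Choose $\yb\in F$ with $\sum_{i\in I}\sigma(\lambda_i)(\vb_i-\yb)=0$: take the weighted mean of the vertices, or any point of $F$ if all weights are zero. Subtracting this relation from $\xb-\yb=\sum_i\lambda_i(\vb_i-\yb)$ gives
\[
\xb-\yb=-\sum_{i\in I}\sigma(-\lambda_i)(\vb_i-\yb)+\sum_{i\notin I}\lambda_i(\vb_i-\yb).
\]
By the triangle inequality, $\|\xb-\yb\|\le D\,g_F(\xb)$.
\end{proof}

Suppose that each facet $F$ of $\X$ has been made a face of some $d$-simplex $\Delta_F$, of diameter $D_F$. These simplices need not be close to $\X$. By the lemma, the network
\begin{equation}\label{eq:N}
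\N(\xb):=\max_F\ \sigma\Big(1-\frac{D_F}{\varepsilon}\,g_F(\xb)\Big)
\end{equation}
$\varepsilon$-fits $\X$: the term of $F$ lies in $[0,1]$, equals $1$ on $F$, and vanishes outside $B_\varepsilon(F)$. By \eqref{eq:g}, its architecture is $d\relu d_1\relu k\pool1$, where \emph{$d_1$ is the number of distinct barycentric coordinates of the simplices $\Delta_F$}. Any affinely independent set extends to the vertex set of a $d$-simplex, so $d_1\le k(d+1)$ is always possible.

\subsubsection{Upper bounds of widths for complexes in general position}

To reduce the width, we let several facets use the same simplex.

\begin{theorem}\label{thm:generic}
Let $\X\subset\R^d$ be a simplicial complex with $k$ facets. Suppose that the set of all vertices of its facets of dimension less than $d/2$ is in general position. Then for every $\varepsilon>0$, some network $d\relu d_1\relu k\pool1$ $\varepsilon$-fits $\X$, with
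\[
d_1\le(d+1)\min\bigg\{k-\Big\lfloor\frac12\sum_{j<d/2}k_j\Big\rfloor,\ \sum_{j=0}^d\Big\lceil\frac{k_j}{q_j}\Big\rceil\bigg\}\le W,
\qquad q_j:=\Big\lfloor\frac{d+1}{j+1}\Big\rfloor .
\]
\end{theorem}

\begin{proof}
Facets of dimension less than $d/2$ that have at most $d+1$ vertices in total are faces of a common $d$-simplex, by general position. In \eqref{eq:N}, such a group costs $d+1$ neurons, as does a single facet of any dimension.

Grouping the facets of dimension less than $d/2$ in pairs gives the first bound, which is at most $W_1$. Grouping the $j$-dimensional facets $q_j$ at a time gives the second; here $q_j=1$ for $j\ge d/2$. The second bound is at most $W_2$, because $q_j\ge\frac{d+1-j}{j+1}$ and hence $\lceil k_j/q_j\rceil\le k_j\frac{j+1}{d+1-j}+1$.
\end{proof}

\begin{example}
Two skew segments $[\vb_0,\vb_1]$ and $[\vb_2,\vb_3]$ in $\R^3$ have $W=6$. The four neurons $z_i=\sigma(\lambda_i)$ already suffice. The segments are the zero sets of $z_0+z_1+2z_2+2z_3-1$ and $2z_0+2z_1+z_2+z_3-1$.
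\end{example}

\subsubsection{Upper bounds of widths for arbitrary complexes}

Without general position, facets may be unable to share a simplex. They can still share the coordinates that vanish on them.

\begin{theorem}\label{thm:all}
Let $\X\subset\R^d$ be any simplicial complex with $k$ facets, and put $\nu:=\sum_j(j+1)k_j$. Then for every $\varepsilon>0$, some network $d\relu d_1\relu k\pool1$ $\varepsilon$-fits $\X$, with
\[
d_1\le\min\{k(d+1),\ d+1+2\nu\}\le 2W .
\]
\end{theorem}

\begin{proof}
Form a list $\pb_1,\dots,\pb_{d+1+\nu}$ consisting of $d+1$ affinely independent points followed by the vertices of each facet in turn, with repetitions. For each index $c$, consider the affine functions that are nonzero at $\pb_c$. Among them, let $h_c$ vanish on the longest possible run $\pb_{c+1},\pb_{c+2},\dots$, which may be empty.

Fix a facet $F$ with vertices $\vb_0,\dots,\vb_j$, whose block in the list ends at index $b$. We claim that the $h_c$ vanishing on $F$ span all affine functions vanishing on $F$. Let $f\ne0$ be such a function, and let $c\le b$ be the largest index with $f(\pb_c)\neq0$. This index exists because of the first $d+1$ points, and it precedes the block of $F$. By maximality of its run, $h_c$ vanishes on $\pb_{c+1},\dots,\pb_b$, and so on $F$. Subtracting a multiple of $h_c$ from $f$ gives zero or lowers $c$. The claim follows by induction.

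We can thus choose a basis $f_{j+1},\dots,f_d$ of this space from among the $h_c$. The linear parts of the $f_l$ are independent, since a constant that vanishes on $F$ is zero. Hence there are points $\vb_{j+1},\dots,\vb_d$ with $f_l(\vb_i)=\delta_{li}$. Applying the $f_l$ to an affine dependence among $\vb_0,\dots,\vb_d$ reduces it to one among the vertices of $F$, so it is trivial. These points therefore span a $d$-simplex $\Delta_F$, and $\lambda_l=f_l$ for $l>j$.

The network \eqref{eq:N} now uses only the $h_c$ and $j+1$ further coordinates for each $j$-dimensional facet. This gives $d_1\le d+1+2\nu$, in addition to $d_1\le k(d+1)$. Finally, $W_1\ge k(d+1)/2$, and comparing terms shows $W_2\ge d+1+\nu$.
\end{proof}

\section{Lower Bounds of Widths and Optimality of the Factor Two}

For large $d$, the bound $W_2$ allows about $j+2$ neurons per $j$-dimensional facet. However, placing a complex in a larger space cannot make it easier to fit, because a network can be restricted to the original subspace. The following proposition turns this observation into a counterexample.

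\begin{proposition}\label{prop:lower}
Let $j\ge3$, $r:=2j-3\le d$ and $k\ge1$. Split the points
\[
(a,a^2,\dots,a^r)\in\R^r\subset\R^d,\qquad a=1,\dots,k(j+1),
\]
into $k$ consecutive blocks of $j+1$ points. Let $\X$ be the complex whose facets are the convex hulls of the blocks. For all sufficiently small $\varepsilon>0$, every network $d\relu d_1\relu d_2\pool1$ that is positive on $\X$ and zero outside $B_\varepsilon(\X)$ has $d_1\ge rk$, whatever $d_2$ is.
\end{proposition}

\begin{proof}[Proof Sketch]
The network is convex on any segment that crosses no first-layer hyperplane. As $\varepsilon\to0$, this forces each facet to have $r$ hyperplanes that each pass through $j-1$ of its vertices. No hyperplane of $\R^r$ can do so for two facets. The complete proof is in Appendix \ref{app:proof}.
\end{proof}

\begin{example}[A counterexample to Theorem 3.3 of \cite{LY}]\label{ex:false}
Take $j=6$, $d=118$ and $k=30000$. For small $\varepsilon$, Proposition \ref{prop:lower} requires $d_1\ge9k=270000$, whereas
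\[
W\le W_2\le119\Big(\frac{8k}{112}+2\cdot60\Big)=269280 .
\]
For general $j$ and $d$, the ratio $rk/W_2$ tends to $\frac{(2j-3)(d-j)}{(j+2)(d+1)}$ as $k\to\infty$. This tends to $2$ when $d\to\infty$ and then $j\to\infty$. Hence $2W$ in Theorem \ref{thm:all} cannot be replaced by $cW$ for any constant $c<2$.
\end{example}

\section{Conclusions}

The width bound of Lee and Ye for simplicial complexes reduces to formula \eqref{eq:g} and a count of barycentric coordinates. It holds in general position. For arbitrary complexes it holds after multiplication by $2$, and by no smaller constant.

\paragraph{Limitations and Future Works.}
General position is sufficient for the bound $W$, but we have not characterized the complexes that satisfy it, nor sought the smallest counterexample. Both upper bounds carry over to the sign classifiers of \cite{LMY} that separate $\X$ from the complement of $B_\varepsilon(\X)$: replace the maximum in \eqref{eq:N} by the sum and subtract $1/2$. The lower bound uses the convexity of max pooling, so it does not decide whether the factor $2$ is needed with an affine output layer.

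\appendix

\section{Extension to Polytope Covers, Betti Numbers and Lipschitz Functions}\label{app:ext}

The other width bounds of \cite{LY} involve no sharing of neurons. For completeness, we derive them from the standard sum of violations (see \cite{Lee}), following the outline of \cite{LY}. We claim no new idea here, and the main text does not depend on this appendix.

Let $C=\{\ell_1\le0,\dots,\ell_l\le0\}$ be a nonempty bounded polytope, and let $U\supset C$ be open. Choose $\delta>0$ with $B_\delta(C)\subset U$. The convex function $g=\sum_i\sigma(\ell_i)$ vanishes exactly on $C$, so it has a minimum $\mu>0$ on the compact set $\{\dist(\cdot,C)=\delta\}$. By convexity along segments starting in $C$, we have $g\ge\mu$ outside $B_\delta(C)$. Thus
\[
\varphi_{C,U}:=\sigma(1-g/\mu)
\]
takes values in $[0,1]$, equals $1$ on $C$, and vanishes outside $U$.

\paragraph{Unions \cite[Proposition 3.1]{LY}.}
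Let $\X$ be compact, with $\X\subset C_1\cup\dots\cup C_k\subset B_\varepsilon(\X)$ for polytopes with $l$ defining inequalities in total. Then $\max_i\varphi_{C_i,B_\varepsilon(\X)}$ $\varepsilon$-fits $\X$ and has architecture $d\relu l\relu k\pool1$.

\paragraph{Differences \cite[Theorem 3.2]{LY}.}
Let $\X$ be compact, with $\X\subset\bigcup P_i\setminus\bigcup Q_j\subset B_\varepsilon(\X)$ for $n$ polytopes with $l$ inequalities in total. Put
\[
b=\sum_j\varphi_{Q_j,\R^d\setminus\X},\qquad U=B_\varepsilon(\X)\cup\{b>\tfrac12\},\qquad a=\sum_i\varphi_{P_i,U},
\]
noting that the open set $U$ contains each $P_i$. Let $\N=\sigma\big(\sigma(1-2b)-\sigma(1-a)\big)$. On $\X$ we have $b=0$ and $a\ge1$, so $\N=1$. Outside $B_\varepsilon(\X)$ we have $b>\frac12$ or $a=0$, so $\N=0$. Hence $\N$ $\varepsilon$-fits $\X$, with architecture $d\relu l\relu n\relu2\relu1$.

\paragraph{Betti numbers \cite[Theorem 3.5]{LY}.}
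Let $\X$ be a closed cuboid $P$ with prisms removed. We make precise the configuration counted in \cite{LY}. The prisms have disjoint closures. Up to the order of coordinates, each is $P\cap(O\times\R^{d-c})$, where $c\ge1$ and $O\subset\R^c$ is an open box whose closure lies in the interior of the projection of $P$.

The quotient $P/\X$ is homotopy equivalent to a wedge of spheres, with one $c$-sphere for each prism. Since $P$ is contractible, $\widetilde H_{c-1}(\X)\cong\widetilde H_c(P/\X)$. So there are $\beta_0-1$ prisms with $c=1$, and $\beta_{c-1}$ for each $c\ge2$.

In each $O$, take a closed box $O'$ so large that $P\setminus\bigcup(O'\times\R^{d-c})\subset B_\varepsilon(\X)$. Repeat the previous construction with $b=\sum\varphi_{O',O}$, where each term depends on its own $c$ coordinates and uses $2c$ neurons. Adding $2d$ neurons for $P$ gives the architecture
\[
d\relu 2\Big(d-1+\sum_{i=0}^d(i+1)\beta_i\Big)\relu\sum_{i=0}^d\beta_i\relu2\relu1 .
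\]

\paragraph{Lipschitz functions \cite[Theorem 4.1]{LY}.}
Let $1\le p<\infty$, and let $f:\R^d\to[0,1]^{d_y}$ be Lipschitz and supported in a cube $K$. Divide $K$ into $n=O(\delta^{-d})$ cubes of side $\delta$, with interiors $U_i$ and centers $\xb_i$. Choose closed cubes $C_i\subset U_i$ that cover $K$ up to measure $\delta^p$. The network $\sum_if(\xb_i)\varphi_{C_i,U_i}$ has hidden widths $2dn$ and $n$. In each coordinate its error is $O(\delta)$ on the $C_i$, at most $1$ on the rest of $K$, and zero outside $K$. Its $L^p$ error is therefore $O(\delta)$, so $n=O(\varepsilon^{-d})$ suffices for error $\varepsilon$. Universal approximation follows because such $f$ are dense in $L^p(\R^d,[0,1]^{d_y})$.

\section{Proof of Proposition \ref{prop:lower}}\label{app:proof}

The argument is a local version of the observation in \cite[Lemma C.3]{LY} that the first-layer weights must span the input space.

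\begin{proof}
Any $r+1$ of the given points are affinely independent, by the Vandermonde determinant. As $j\le r$, each block spans a $j$-simplex. These simplices are disjoint, because their first coordinates lie in disjoint intervals. We restrict all networks to $\R^r$ and work there.

Suppose that the conclusion fails. Then there are $\varepsilon_t\to0$ and networks $\N_t$, each with at most $n:=rk-1$ first-layer neurons, that are positive on $\X$ and zero outside $B_{\varepsilon_t}(\X)$. List the zero hyperplanes of the nonconstant first-layer preactivations of $\N_t$, keeping only those that meet $B_1(\X)$. Pad the list with hyperplanes meeting $\X$ to obtain $H_{1,t},\dots,H_{n,t}$. Their unit normals and offsets are bounded. After passing to a subsequence, these converge and define limit hyperplanes $H_1,\dots,H_n$.

\emph{Choosing a facet and a direction.}
Assign the index $i$ to a facet if $H_i$ contains at least $j-1$ of its vertices. No hyperplane contains $2(j-1)=r+1$ vertices of $\X$, so no index is assigned twice. Hence some facet $F$ receives a set $A$ of fewer than $r$ indices. Choose a unit vector $\ub_t$ parallel to $H_{i,t}$ for all $i\in A$. Along a further subsequence, $\ub_t\to\ub$.

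\emph{Choosing a point.}
There is a face $G$ of $F$ with $j-1$ vertices such that
\begin{equation}\label{eq:exit}
\yb+\tau\ub\notin F\quad\text{and}\quad\yb-\tau\ub\notin F\qquad\text{for all }\yb\in G,\ \tau>0 .
\end{equation}
If $\ub$ is not parallel to $F$, any such face will do. Otherwise, the barycentric coordinates of $F$ in its affine hull change along $\ub$ at rates that sum to zero and are not all zero. Choose one with a positive rate and one with a negative rate, and let $G$ be the face where both vanish.

No $H_i$ with $i\notin A$ contains $G$, so some $\yb\in G$ lies on none of these hyperplanes. Fix $\tau\in(0,1)$ so small that the segment $\yb+[-\tau,\tau]\ub$ misses them and also misses all other facets. By \eqref{eq:exit}, its endpoints lie outside $\X$.

\emph{The contradiction.}
For large $t$, the segment $S_t=\yb+[-\tau,\tau]\ub_t$ has both endpoints outside $B_{\varepsilon_t}(\X)$ and misses $H_{i,t}$ for all $i\notin A$. It is parallel to $H_{i,t}$ for all $i\in A$. It also lies in $B_1(\X)$, so it misses the discarded hyperplanes. Thus every first-layer output of $\N_t$ is affine on $S_t$. It follows that $\N_t$, a maximum of ReLUs of affine functions there, is convex on $S_t$. But $\N_t$ is zero at both endpoints and positive at the midpoint $\yb\in\X$, a contradiction.
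\end{proof}

\end{document}
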